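# Scaling Local Search in Diffusion Models: A Tight Logarithmic Limit for Bounded Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) scale the inference compute of a diffusion model by repeating a verifier-guided Langevin step $K$ times at each noise level. We determine how much accuracy these repetitions can buy without log-concavity. We work in the continuous limit with exact scores, data in the unit ball of $\mathbb R^d$, and smooth verifiers with values in $[1/2,1]$ and Hessian norm at most one. For $d\ge3$ and guidance weights bounded by a fixed constant, the optimal worst-case total variation error is $\Theta(\min\{1,d/\log K\})$. Untuned guidance attains this rate. The lower bound covers every deterministic recurrence schedule, even if variance guidance, mean guidance and verifier smoothing are chosen adaptively with full knowledge of the instance. For fixed data made of finitely many separated flat pieces, we also compute the exact $1/\log K$ term of the untuned sampler's error. It is an integral over the single-linkage clustering of the data.

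## 1 Introduction

Annealing is the classical way to make local search work on a landscape with many modes. The search moves between modes at high temperature and refines its answer at low temperature. It must therefore settle on a mode before it sees the fine structure of the landscape.

Zhang et al. (2025) bring this approach to diffusion models. Given a base distribution $p$ and a verifier $f$, they aim to sample from $\tilde p\propto pf$. Their Proposition 1 identifies recurrent training-free guidance, in the continuous limit, with annealed Langevin MCMC. The number $K$ of recurrences then becomes a way to spend compute. Their Theorem 1 gives geometric convergence in $K$ at one noise level, up to discretization error, assuming strong log-concavity. That assumption excludes the multimodal data for which search is intended.

We show that the worst-case rate for the final sample is logarithmic. Informally, $K$ steps can cross a gap of constant width only while the noise variance exceeds about $1/\log K$. At that level the denoised prediction can still have squared error of order $d/\log K$. Guidance evaluates the verifier at this prediction, so it misjudges the modes by the same order. Later steps cannot repair the mode weights.

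Our contributions, all in the continuous limit with exact scores, bounded data and smooth verifiers bounded away from zero, are as follows.

**i)** We bound the error of untuned local search by the denoising loss at noise variance $10/\log K$, up to a constant factor and an $O(K^{-1/4})$ term. The data need no density, smoothness or log-concavity (Theorem 1).

**ii)** For $d\ge3$, we prove a matching lower bound over the design space of Zhang et al., provided the guidance weights are bounded and the recurrence schedule is deterministic (Theorem 2).

**iii)** For data made of separated flat pieces, we find the exact first-order error. The formula identifies the amount of verifier smoothing that cancels this term on data with a density (Theorem 3).

## 2 Related Works

**Bias of training-free guidance.** Evaluating the verifier at the denoised prediction is the idea behind diffusion posterior sampling (DPS; Chung et al., 2023). Ye et al. (2024) organize its variants into the design space studied here. The closest analysis to ours is by Porteous et al. (2026), who express the bias of DPS through a Feynman–Kac formula (see also Skreta et al., 2025). Without smoothing, our function $c_s$ is their reaction term, and Lemma 1 is a weak form of their evolution equation with recurrence added. We determine how much of this bias recurrence removes. Dandapanthula and Boffi (2026) show that guidance cannot select modes under an indicator reward, whose gradient vanishes almost everywhere. Our verifiers are smooth, and mode selection does succeed as $K\to\infty$.

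**Annealed Langevin sampling.** Parulekar et al. (2025) track the posterior of a noised prior in polynomial time. They also describe informally how a sampler commits to a mode before low-noise scores become useful. Guarantees for other annealed samplers appear in Xun et al. (2025) and Nitanda et al. (2026). Logarithmically slow convergence is a familiar feature of simulated annealing (Huse and Fisher, 1986; Hajek, 1988). The new points here are matching bounds in both $d$ and $K$, their validity under adaptive guidance, and the exact first-order error.

**Hardness of steering.** Gupta et al. (2024) and Moitra et al. (2026) prove that some tilted distributions are hard to sample under complexity assumptions. Our lower bound is unconditional and specific to local search. Its instances are easy for rejection sampling.

## 3 Backgrounds

### 3.1 Diffusion Probabilistic Models

Let $X\sim p$, with $p$ supported in the closed unit ball, and let $Z\sim\mathcal N(0,I)$ be independent. We rescale $x_t=\alpha_tX+\sigma_tZ$ to $X+\sqrt sZ$, where $s=\sigma_t^2/\alpha_t^2$, and call its density $q_s$. The denoiser and its Jacobian are

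$$m_s(y)=\mathbb E[X\mid X+\sqrt sZ=y]=y+s\nabla\log q_s(y),\qquad J_s(y)=\nabla m_s(y)=\frac{\operatorname{Cov}(X\mid y)}s .$$

Thus $J_s\succeq0$ and $\operatorname{tr}J_s\le1/s$. We write $\nu(\chi)$ for the integral of $\chi$ against $\nu$.

The denoising loss is $\operatorname{mmse}(s)=\mathbb E|X-m_s(X+\sqrt sZ)|^2$. If the support of $p$ has at most $M\le\infty$ points, then

$$\operatorname{mmse}(s)\le\min\{1,\ ds,\ 2s\log M\}.\tag1$$

The first two bounds come from the estimators $0$ and $y$. The third follows from monotonicity of $\operatorname{mmse}$ and the identity $I(X;X+\sqrt sZ)=\frac12\int_0^{1/s}\operatorname{mmse}(1/r)\,dr$ (Guo et al., 2005).

### 3.2 Training-Free Guidance with Recurrence

To first order, a DDIM step of size $\Delta s$ moves the state by $\frac{\Delta s}2\nabla\log q_s$. Write the guidance increment as $\frac{\Delta s}2G$. Renoising adds Gaussian noise of variance $\Delta s$. Running $k(s)$ recurrences applies $k(s)$ guided steps with $k(s)-1$ renoisings between them. We take the continuous limit of this procedure as our definition of local search:

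$$dY=\frac{k(s)}2\big(\nabla\log q_s(Y)+G\big)\,d\tau+\sqrt{k(s)-1}\,dW,\tag2$$

$$G=\big(wJ_s(Y)+\mu I\big)(\nabla\log f_u)(m_s(Y)),\qquad f_u=f*\mathcal N(0,uI).\tag3$$

Time is $\tau=S-s$. We index the state by its noise level and start from $Y_S\sim\mathcal N(0,SI)$.

The parameters $w$, $\mu$ and $u$ control variance guidance, mean guidance and smoothing. In the notation of Zhang et al., $w=\rho_t/a_t$, $\mu=\alpha_t^2N_{\rm iter}\mu_t/a_t$ and $u=\bar\gamma^2\sigma_t^2$, where $a_t=\alpha_t^2\Delta s/2$ is their Langevin step size. Note that $\alpha_t^2\le1/s$.

## 4 Methods

**Problem Formulation.** A *verifier* is a smooth function with bounded derivatives of all orders such that $0<b\le f\le1$ and $\|\nabla^2f\|_{\rm op}\le\beta$. It is *standard* if this holds with $b=1/2$ and $\beta=1$. Any exponent on the verifier is absorbed into $f$, so the target is $\tilde p=pf/p(f)$.

A *$(K,\Lambda)$-search* is a solution of (2)–(3) with the following properties.

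- The schedule $k(s)\ge1$ is deterministic and piecewise continuous on $(0,\infty)$, and $\int_0^1k(s)\,ds\le K$. Recurrence above $s=1$ is free.
- The processes $w$, $\mu$ and $u\ge0$ are progressively measurable, with $|w|\le\Lambda$ and $|\mu|\le\Lambda/s$.

All of these choices may depend on $p$ and $f$.

An *output law* $\hat p$ is any weak limit point of the law of $Y_t$ as $t\to0$ and $S\to\infty$. Such limit points exist: since $m_s+sG$ is bounded, $Y_s$ stays within a bounded distance of the solution with $m_s+sG$ replaced by zero, whose law is $\mathcal N(0,sI)$. Our results hold for every output law.

### 4.1 Convergence without Log-Concavity

The *canonical search* with smoothing $\gamma\ge0$ uses $k\equiv K$, $w\equiv1$, $\mu\equiv0$ and $u(s)=\gamma^2s/(1+s)$. This $u$ equals $\gamma^2\sigma_t^2$ for a variance-preserving schedule. We call the case $\gamma=0$ *untuned*.

**Theorem 1.** *Let $K\ge2$, $s_K=10/\log K$ and $B=\beta(1+d\gamma^2)/(2b)$. For every $p$ on the unit ball and every verifier, the canonical search satisfies*

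$$\operatorname{TV}(\hat p,\tilde p)\le\frac\beta{2b}\big(\operatorname{mmse}(s_K)+d\gamma^2s_K\big)+B\sqrt{\frac{1+B}b}\,K^{-1/4}.$$

*In particular, for a standard verifier and $\gamma=0$,*

$$\operatorname{TV}(\hat p,\tilde p)\le\operatorname{mmse}(10/\log K)+2K^{-1/4}.$$

The proof shows that error is created at a rate independent of $K$. Mixing erases the error created above $s_K$, and the denoising loss controls the error created below it.

### 4.2 A Lower Bound over the Design Space

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $d\ge2n+1$, $K\ge2$ and $\Lambda\ge1$. There are a uniform distribution $p$ on $2^{n+1}$ points of the unit ball and a standard verifier $f$ such that every $(K,\Lambda)$-search satisfies*

$$\operatorname{TV}(\hat p,\tilde p)\ge\frac c\Lambda\min\Big\{1,\frac n{\log(K\Lambda)}\Big\}.$$

*The same bound holds for the Wasserstein distance $W_1(\hat p,\tilde p)$.*

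Adaptive guidance need not be a gradient field or have a stationary law, so an equilibrium calculation cannot prove this. Instead, we dominate the guided process path by path with an *unguided* sampler for a different prior. That sampler has known marginals under every recurrence schedule.

**Corollary 1.** *Fix $\Lambda\ge1$. Let $d\ge3$, $K\ge2$ and $4\le M\le\infty$. Consider standard verifiers and priors supported on at most $M$ points of the unit ball. The worst-case error of the untuned search, and that of the best $(K,\Lambda)$-search chosen separately for each instance, are both*

$$\Theta\Big(\min\Big\{1,\frac{\min\{d,\log M\}}{\log K}\Big\}\Big),$$

*with constants depending only on $\Lambda$.*

*Proof.* For the upper bound, combine Theorem 1, (1) and $K^{-1/4}\le2/\log K$. For the lower bound, apply Theorem 2 with $n=\min\{\lfloor(d-1)/2\rfloor,\lfloor\log_2M\rfloor-1\}$. ∎

Thus, for fixed $\Lambda$ and small $\epsilon$, worst-case accuracy $\epsilon$ takes $K=\exp(\Theta(d/\epsilon))$ recurrences.

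### 4.3 The Exact Error on a Fixed Instance

The prior in Theorem 2 depends on $K$. We now fix the instance and let $K$ grow.

Say that $p$ *has flat pieces* if it is a finite mixture of measures with pairwise disjoint supports, each absolutely continuous on some affine subspace. Atoms are allowed, and every $p$ with a density on $\mathbb R^d$ qualifies. Let $P(x)$ be the orthogonal projection onto the directions of the subspace of the piece containing $x$, and set

$$c_0(x)=\frac{\operatorname{tr}[(P(x)-\gamma^2I)\nabla^2f(x)]}{2f(x)}.$$

For $\ell>0$, let $\mathcal C_\ell$ be the single-linkage partition of $\operatorname{supp}p$. Two points share a cluster if a chain in the support joins them with steps of length at most $\ell$. Define

$$H(x)=\frac14\int_0^2\Big(\mathbb E_{\tilde p}[c_0\mid\mathcal C_\ell](x)-\tilde p(c_0)\Big)\,\ell\,d\ell .$$

**Theorem 3.** *Fix a prior on the unit ball with flat pieces, a verifier, and $\gamma\ge0$. As $K\to\infty$, the output of the canonical search satisfies*

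$$\hat p=\Big(1-\frac H{\log K}\Big)\tilde p+o\Big(\frac1{\log K}\Big)$$

*in total variation norm. In particular, $\log K\cdot\operatorname{TV}(\hat p,\tilde p)\to\frac12\tilde p(|H|)$.*

The formula says that error created at noise level $s$ is averaged over the clusters at scale $\ell=\sqrt{8s\log K}$, and spreads no further.

## 5 Examples

We answer four design questions by exact calculation.

- *Does the logarithm appear on a simple fixed instance?* Let $p$ mix an atom at $-1$ with the uniform law on $[0,1]$, and let $f\propto e^{\lambda x}$ near $[-1,1]$, with $\lambda\ne0$. Choose the weights so that both pieces have mass $1/2$ under $\tilde p$. Then $H=\lambda^2/32$ on the interval and $H=-\lambda^2/32$ at the atom. For every $\gamma$,
$$\operatorname{TV}(\hat p,\tilde p)\sim\frac{\lambda^2}{64\log K}.$$

- *Can smoothing help?* If $p$ has a density on $\mathbb R^d$, then $P=I$, so $\gamma=1$ gives $H=0$ and error $o(1/\log K)$. The previous example shows that this can fail when the pieces have different dimensions.

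- *Why does the canonical search omit mean guidance?* Let $p$ be uniform on $\{\pm1\}$, put $r=\log f$, and take constant $w,\mu$ and $u=0$. The Langevin target at level $s$ is proportional to $q_s(y)\exp\big(wr(m_s(y))+\mu\int_0^yr'(m_s)\big)$, where $m_s(y)=\tanh(y/s)$. As $s\to0$, the log-odds of its two modes tend to
$$w\,(r(1)-r(-1))+\mu\,(r'(1)+r'(-1)).$$
This equals $r(1)-r(-1)$ for all verifiers only if $(w,\mu)=(1,0)$. So the endpoint asserted in Proposition 1 of Zhang et al. can fail under mean guidance.

- *Does global search have the same limit?* No. Draw up to $N$ unguided samples and accept each with probability $f$. For a standard verifier, this classical rejection sampler has error at most $2^{-N}$. It needs $\lceil\log_2(1/\epsilon)\rceil$ samples where local search needs $\exp(\Theta(d/\epsilon))$ recurrences.

## 6 Limitations and Conclusion

With bounded guidance weights and a deterministic schedule, scaling local search alone gives worst-case error of order $\min\{1,d/\log K\}$ for $d\ge3$ and standard verifiers. Tuning changes only the constant. This supports the decision of Zhang et al. to pair local search with global search.

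Our analysis ignores score error and time discretization. The lower bound weakens as $\Lambda$ grows, and it does not cover adaptive recurrence counts, backtracking or interacting particles. The upper bound deteriorates when $b$ is small, which is also when rejection sampling becomes expensive.

## A Appendix Overview

Sections B, C and D prove Theorems 1, 2 and 3. Section C is independent of the other two. Throughout, $\partial_\tau=-\partial_s$.

## B Convergence Analysis of Local Search

### B.1 The rate at which error is created

Put $g_s=f_{u(s)}\circ m_s\in[b,1]$ and $\tilde q_s=q_sg_s/q_s(g_s)$. The canonical search has generator

$$\mathcal L=\tfrac K2\nabla\log\tilde q_s\cdot\nabla+\tfrac{K-1}2\Delta .$$

Let $\mathcal A=\partial_\tau+\nabla\log q_s\cdot\nabla+\frac12\Delta$. Since $q_s$ solves the heat equation, $(\partial_\tau+\frac12\Delta)(q_s\chi)=q_s\mathcal A\chi$ for smooth $\chi$. The function $q_sm_s$ also solves the heat equation, so $\mathcal Am_s=0$. The chain rule gives

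$$c_s:=\frac{\mathcal Ag_s}{g_s}=\frac{\operatorname{tr}[(J_s^2-u'(s)I)\,\nabla^2f_{u(s)}(m_s)]}{2g_s},\qquad u'(s)=\frac{\gamma^2}{(1+s)^2}.\tag4$$

Likewise $\mathcal A|m_s|^2=\operatorname{tr}J_s^2$. Since $\operatorname{mmse}(s)=\mathbb E|X|^2-q_s(|m_s|^2)$, it follows that $\operatorname{mmse}'(s)=q_s(\operatorname{tr}J_s^2)$. Therefore

$$\tilde q_s(|c_s|)\le\frac\beta{2b}\big(\operatorname{mmse}'(s)+d\,u'(s)\big),\qquad\int_0^\infty\tilde q_s(|c_s|)\,ds\le B,\qquad|c_s|\le\frac B{s^2}.\tag5$$

**Lemma 1.** *Let $\chi$ be $C^{1,2}$ on $[t,S]\times\mathbb R^d$, with $t>0$, and let it and its derivatives have polynomial growth. Then*

$$\frac d{d\tau}\tilde q_s(\chi)=\tilde q_s\big((\partial_\tau+\mathcal L)\chi\big)+\operatorname{Cov}_{\tilde q_s}(c_s,\chi).$$

*Proof.* The density $\nu=q_sg_s$ has Gaussian tails and satisfies $\partial_\tau\nu=c_s\nu-\frac12\Delta\nu$. Integration by parts gives $\nu(\mathcal L\chi)=-\frac12\int\chi\Delta\nu$, whatever the value of $K$. Hence

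$$\frac d{d\tau}\nu(\chi)=\nu((\partial_\tau+\mathcal L)\chi)+\nu(c_s\chi).$$

Now differentiate $\nu(\chi)/\nu(1)$. ∎

### B.2 Mixing at high noise

The next inequality is due to Bardet et al. (2018). We include its short proof.

**Lemma 2.** *If $\operatorname{supp}p'$ has diameter at most $D$ and $q'=p'*\mathcal N(0,sI)$, then $\operatorname{Var}_{q'}\chi\le se^{D^2/s}q'(|\nabla\chi|^2)$.*

*Proof.* Write $N_x=\mathcal N(x,sI)$. Cauchy–Schwarz gives

$$(N_x(\chi)-N_{x'}(\chi))^2\le(e^{|x-x'|^2/s}-1)\operatorname{Var}_{N_x}\chi .$$

By the law of total variance, $\operatorname{Var}_{q'}\chi\le e^{D^2/s}\int\operatorname{Var}_{N_x}\chi\,p'(dx)$. Apply the Gaussian Poincaré inequality. ∎

Since $b\le g_s\le1$, we obtain $\operatorname{Var}_{\tilde q_s}\chi\le b^{-1}se^{4/s}\tilde q_s(|\nabla\chi|^2)$.

### B.3 Proof of Theorem 1

A *test function* is a smooth $\varphi:\mathbb R^d\to[0,1]$ with bounded derivatives. Such functions determine total variation. Fix one, take $0<t<s_K<S$, and set $\varphi_s(y)=\mathbb E[\varphi(Y_t)\mid Y_s=y]$.

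On $[t,S]$ the drift has bounded spatial derivatives of every order. So $\varphi_s$ has bounded spatial derivatives and solves $(\partial_\tau+\mathcal L)\varphi_s=0$. Lemma 1 gives

$$\tilde q_t(\varphi)-\tilde q_S(\varphi_S)=\int_t^S\operatorname{Cov}_{\tilde q_s}(c_s,\varphi_s)\,ds.\tag6$$

For any $\chi$ with values in $[0,1]$, we have $|\operatorname{Cov}_{\tilde q_s}(c_s,\chi)|\le\tilde q_s(|c_s|)$. By (5), the levels $s\le s_K$ therefore contribute at most $\frac\beta{2b}(\operatorname{mmse}(s_K)+d\gamma^2s_K)$ to (6).

Next, $(\partial_\tau+\mathcal L)\varphi_s^2=(K-1)|\nabla\varphi_s|^2$. Applying Lemma 1 to $\varphi_s^2$ gives the energy estimate

$$(K-1)\int_t^S\tilde q_s(|\nabla\varphi_s|^2)\,ds\le1+B.\tag7$$

By (5), Lemma 2 and Cauchy–Schwarz,

$$\int_{s_K}^S|\operatorname{Cov}_{\tilde q_s}(c_s,\varphi_s)|\,ds\le\frac B{\sqrt b}\Big(\int_{s_K}^\infty\frac{e^{4/s}}{s^3}ds\Big)^{1/2}\Big(\frac{1+B}{K-1}\Big)^{1/2}\le B\sqrt{\frac{1+B}b}\,K^{-1/4}.\tag8$$

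The last step uses $\int_0^{1/s_K}re^{4r}dr\le e^{5/s_K}/5=\sqrt K/5$ and $K-1\ge K/2$.

As $t\to0$, $\tilde q_t\to\tilde p$ weakly. As $S\to\infty$, $m_S\to\mathbb EX$ in $q_S$-probability, so $\operatorname{TV}(\tilde q_S,\mathcal N(0,SI))\to0$. Along the sequence defining $\hat p$, the left side of (6) thus tends to $\tilde p(\varphi)-\hat p(\varphi)$. Taking the supremum over $\varphi$ finishes the proof. ∎

## C Proof of the Lower Bound

### C.1 The instance

Let $v=c_1/\log(K\Lambda)$. Choose the absolute constant $c_1$ small enough that

$$v\le\frac1{64},\qquad\frac{3K}ve^{-1/(64v)}\le\frac v{6\cdot10^6\,\Lambda}.\tag9$$

This is possible because $e^{-1/(128v)}\le1/(K\Lambda)$ when $c_1\le1/128$, while $v^{-2}e^{-1/(128v)}\to0$ as $v\to0$. Set

$$a^2=\frac{\min\{v,1/n\}}{3000\Lambda},\qquad\varepsilon^2=na^2=\frac{\min\{nv,1\}}{3000\Lambda}.$$

The right side of the second inequality in (9) is at most $\varepsilon^2/2000$.

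Write $x=(x_1,z,z')\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. Any remaining coordinates are zero under $p$ and ignored by $f$. Let $p$ be uniform on $\{\pm\frac12\}\times\{\pm a\}^n\times\{0\}$, and let

$$f(x)=\frac34+\frac{\sin(\pi x_1)}{100}\big(e^{-|z'|^2/2}-e^{-|z|^2/2}\big).$$

This verifier takes values in $[0.74,0.76]$ and has Hessian norm at most $(\pi+1)^2/100$, so it is standard. The target favors the right-hand mode:

$$\tilde p(x_1=\tfrac12)=\frac12+\frac{1-e^{-\varepsilon^2/2}}{150}\ge\frac12+\frac{\varepsilon^2}{450}.\tag{10}$$

### C.2 Bounds on the guidance

In this section, subscripts $1$ and $z$ denote coordinate blocks, and $Q=|Y_z|^2$. Let $T(r)=\frac12\tanh(r/2)$, so that $T'=\frac14-T^2$. The denoiser is

$$m_1=T(Y_1/s),\qquad(m_z)_i=a\tanh(a(Y_z)_i/s),\qquad m_{z'}=0.$$

In particular,

$$|m_z|^2\le\min\{\varepsilon^2,\ a^4Q/s^2\}.\tag{11}$$

For every $u\ge0$, Gaussian integration gives

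$$f_u(x_1,z,0)=\frac34+\frac{e^{-\pi^2u/2}}{100(1+u)^{n/2}}\sin(\pi x_1)\big(1-e^{-|z|^2/(2+2u)}\big).$$

For $|x_1|\le\frac12$ we have $0\le\cos(\pi x_1)\le2\pi(\frac14-x_1^2)$. At such points,

$$|\partial_1\log f_u|\le\tfrac12(\tfrac14-x_1^2)|z|^2,\qquad|\nabla_z\log f_u|\le\tfrac12|z|.$$

Since $p$ is a product measure, $wJ_s+\mu I$ is diagonal, with entries at most $2\Lambda/s$ in absolute value. Every $(K,\Lambda)$-search therefore satisfies

$$s|G_1|\le\Lambda T'(Y_1/s)|m_z|^2,\qquad s|G_z|\le\Lambda|m_z|.\tag{12}$$

We use nothing else about the guidance.

### C.3 High noise: comparison with an unguided sampler

**The auxiliary prior.** Put $\delta=24\Lambda a^4\le v$ and $h=n\delta/(4v)$. Let $\bar p$ be the following law on $\mathbb R^{1+n}$. Its first coordinate equals $\frac12$ with probability $e^h/(1+e^h)$ and $-\frac12$ otherwise. In these two cases, $z$ has law $\mathcal N(0,(v+\delta)I)$ and $\mathcal N(0,vI)$, respectively. The right-hand mode has mass

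$$\frac{e^h}{1+e^h}\le\frac12+\frac h4=\frac12+\frac{3\Lambda a^2\varepsilon^2}{2v}\le\frac12+\frac{\varepsilon^2}{2000}.\tag{13}$$

Let $\bar q_s=\bar p*\mathcal N(0,sI)$. The posterior log-odds of the right-hand mode are $y_1/s+\omega_s(|y_z|^2)$, where

$$\omega_s(Q)=h-\frac n2\log\Big(1+\frac\delta{s+v}\Big)+\frac{\delta Q}{2(s+v)(s+v+\delta)}.$$

For $s\ge v$, the first two terms have a nonnegative sum, and so

$$\omega_s(Q)\ge\frac{\delta Q}{12s^2}=\frac{2\Lambda a^4Q}{s^2}.\tag{14}$$

The score of $\bar q_s$ has components

$$\partial_1\log\bar q_s=\frac{T(y_1/s+\omega_s(|y_z|^2))-y_1}s,\qquad\nabla_z\log\bar q_s=-\theta\,y_z.$$

Here $\theta=\theta_s(y_1,|y_z|^2)$ is a convex combination of $1/(s+v)$ and $1/(s+v+\delta)$.

**The auxiliary sampler.** Consider (2) for $\bar p$, with $G=0$ and the same schedule $k$. The density $\bar q_s$ solves its Fokker–Planck equation, because

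$$-\tfrac k2\Delta\bar q_s+\tfrac{k-1}2\Delta\bar q_s=\partial_\tau\bar q_s.$$

The drift is locally Lipschitz with linear growth, so this equation determines the marginals. Hence, started from $\mathcal N(0,SI)$, the sampler's law at each level is within $\operatorname{TV}(\mathcal N(0,SI),\bar q_S)=o_S(1)$ of $\bar q_s$.

Its first coordinate and squared radius solve the closed system

$$d\bar Y_1=\frac k{2s}\big(T(\bar Y_1/s+\omega_s(\bar Q))-\bar Y_1\big)d\tau+\sqrt{k-1}\,dW_1,$$

$$d\bar Q=\big(-k\theta\bar Q+n(k-1)\big)d\tau+2\sqrt{(k-1)\bar Q}\,dV,$$

where $(W_1,V)$ is a planar Brownian motion. The drift is locally Lipschitz. The diffusion matrix is diagonal, and each entry is $\frac12$-Hölder in its own coordinate. By Yamada and Watanabe (1971), such a system is pathwise unique. As it has a weak solution, it has a strong solution, unique in law.

We can therefore solve it on the probability space of the guided search. Use the same $W_1$, take $dV=(Y_z/|Y_z|)\cdot dW_z$ (with any fixed unit vector when $Y_z=0$), and start from $(\bar Y_1,\bar Q)=(Y_1,Q)$ at level $S$.

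**Lemma 3.** *Almost surely, $Q\le\bar Q$ and $Y_1\le\bar Y_1$ at all levels $s\in[v,S]$.*

*Proof.* The martingale part of $Q$ is $2\sqrt{(k-1)Q}\,dV$. By (11) and (12), its drift is at most

$$-kQ\Big(\frac1s-\frac{2\Lambda a^2}{s^2}\Big)+n(k-1)\le-\frac{kQ}{s+v}+n(k-1),$$

where we used $2\Lambda a^2\le v/2$ and $s\ge v$. Since $\theta\le1/(s+v)$, the difference $D=Q-\bar Q$ has nonpositive drift on $\{D>0\}$.

Also $d\langle D\rangle\le4k|D|\,d\tau$, which implies that $D$ has zero local time at $0$ (Revuz and Yor, 1999, Ch. IX, §3). By Tanaka's formula, $D^+$ is a nonnegative local supermartingale started at zero. So $Q\le\bar Q$.

Now (11) and (14) give $\omega_s(\bar Q)\ge2\Lambda|m_z|^2$, and $2\Lambda|m_z|^2\le2\Lambda\varepsilon^2\le1$. Since $|(\log T')'|\le1$, for every $r$ we have

$$T(r+\omega_s(\bar Q))-T(r)\ge T'(r)\big(1-e^{-2\Lambda|m_z|^2}\big)\ge\Lambda T'(r)|m_z|^2.$$

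Together with (12), this shows that $m_1+sG_1\le T(Y_1/s+\omega_s(\bar Q))$.

The noise cancels in $Y_1-\bar Y_1$, so this difference is absolutely continuous. Its derivative is at most $\frac k{2s}(1+\frac1{4s})|Y_1-\bar Y_1|$. Grönwall's inequality, applied to its positive part, gives $Y_1\le\bar Y_1$. ∎

By Lemma 3, (13) and the Gaussian tail bound, at level $v$ we have

$$\mathbb P(Y_1>-\tfrac14)\le\frac12+\frac{\varepsilon^2}{2000}+e^{-1/(32v)}+o_S(1).\tag{15}$$

### C.4 Low noise: the gap is rarely crossed

Suppose $Y_1\le-\frac14$ at level $v$. Follow the process until $Y_1$ first reaches $-\frac18$. Up to that time,

$$m_1+sG_1\le-\tfrac12\tanh4+\tfrac14\Lambda\varepsilon^2\le-\tfrac38.$$

Let $\Phi=\exp((Y_1+\frac18)/(8s))$. Its explicit $\tau$-derivative is nonpositive in this region. Writing $r=-Y_1-\frac14$, Itô's formula bounds its drift by

$$\frac{k\Phi}{16s^2}\Big(-Y_1+m_1+sG_1+\frac18\Big)\le\frac k{16s^2}e^{-1/(64s)}\,re^{-r/(8s)}\le\frac k{2s}e^{-1/(64s)}.$$

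Initially $\Phi\le e^{-1/(64v)}$, and $\Phi=1$ when $Y_1=-\frac18$. The function $s^{-1}e^{-1/(64s)}$ is increasing on $(0,v]$, and $\int_0^vk\le K$. By optional stopping, the probability of reaching $-\frac18$ at any positive level below $v$ is at most $(1+\frac K{2v})e^{-1/(64v)}$.

Adding this to (15) and using (9), at every level $t\le v$ we get

$$\mathbb P(Y_1>-\tfrac18)\le\frac12+\frac{\varepsilon^2}{1000}+o_S(1).$$

The half-space is open, so $\hat p(x_1>-\frac18)\le\frac12+\varepsilon^2/1000$. Comparing with (10), every coupling of $\hat p$ and $\tilde p$ must move mass at least $\varepsilon^2/1000$ by a distance of at least $5/8$. Substituting the values of $\varepsilon^2$ and $v$ proves both bounds in Theorem 2. ∎

## D Proof of the Exact First-Order Error

In this section, $Y=X+\sqrt sZ$ denotes the noised data. Constants $C$ do not depend on $K$ or on the test function.

### D.1 The denoiser at low noise

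The following is a matrix form of a fact about MMSE dimension (Wu and Verdú, 2011).

**Lemma 4.** *If $p$ has flat pieces, then $J_s(Y)\to P(X)$ in $L^2$ as $s\to0$.*

*Proof.* We have $J_s(Y)=\operatorname{Cov}(Z\mid Y)$, so all its moments are bounded uniformly in $s$. It suffices to prove convergence in probability.

Suppose first that $p$ has a density on $\mathbb R^d$. For any polynomial $F$,

$$\mathbb E\big|\mathbb E[F(Z)\mid Y]-\mathbb EF(Z)\big|\le\mathbb E\big[|F(Z)-\mathbb EF(Z)|\,\|p(\cdot-\sqrt sZ)-p\|_{L^1}\big].$$

This tends to zero by continuity of translation in $L^1$. Hence $\operatorname{Cov}(Z\mid Y)\to I$.

For a single flat piece, this argument applies to the tangential noise, while the normal noise is determined by $Y$. Thus, if $\iota$ labels the piece containing $X$, then $\operatorname{Cov}(Z\mid Y,\iota)\to P(X)$ in probability.

Finally, the piece nearest to $Y$ is $\iota$ with probability tending to one. On that event, $U=\mathbb E[F(Z)\mid Y,\iota]$ agrees with a function of $Y$. Since $U$ is bounded in $L^4$, truncating that function shows that the $L^2$ distance from $U$ to the $Y$-measurable variables tends to zero. So $U-\mathbb E[F(Z)\mid Y]\to0$ in $L^2$, and the conditioning on $\iota$ can be dropped. ∎

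By (4), it follows that

$$g_s(Y)\to f(X)\quad\text{and}\quad g_s(Y)c_s(Y)\to f(X)c_0(X)\quad\text{in }L^1,\qquad\sup_s\tilde q_s(|c_s|)\le C.\tag{16}$$

### D.2 Reduction to one scale

Let $L=\log K$. Take any sequence $K\to\infty$ and any test functions $\varphi=\varphi^{(K)}$. It suffices to prove

$$L\big(\tilde p(\varphi)-\hat p(\varphi)\big)-\tilde p(H\varphi)\to0.\tag{17}$$

For each $K$, choose $(t,S)$ far enough along the sequence defining $\hat p$ that three conditions hold: $t<s_K<S$; $\sqrt t\,(1+\operatorname{Lip}\varphi)\le1/K$; and the left side of (6) is within $1/K$ of $\tilde p(\varphi)-\hat p(\varphi)$. By (6) and (8), with $s=\xi/L$,

$$L\big(\tilde p(\varphi)-\hat p(\varphi)\big)=\int_{tL}^{10}\operatorname{Cov}_{\tilde q_s}(c_s,\varphi_s)\,d\xi+o(1).\tag{18}$$

The integrand is bounded, by (16). By (7), the bound $\tilde q_s\ge bq_s$ and Markov's inequality,

$$q_s(|\nabla\varphi_s|^2)\le L^2/K\tag{19}$$

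outside a set of $\xi$ of measure $O(1/L)$. We discard that set.

Fix $\xi>0$ and put $\ell=\sqrt{8\xi}$, so that $K=e^{\ell^2/(8s)}$. By compactness, $\mathcal C_\ell$ has finitely many clusters, each compact and of positive mass. Their number is monotone in $\ell$. So, for all but countably many $\xi$, there is $\eta\in(0,\ell)$ with $\mathcal C_{\ell-\eta}=\mathcal C_{\ell+\eta}$.

For such $\xi$, along those $K$ for which (19) holds, we will show that

$$\mathbb E\big|\varphi_s(Y)-\mathbb E_{\tilde p}[\varphi\mid\mathcal C_\ell](X)\big|\to0.\tag{20}$$

Together with (16), this gives

$$\operatorname{Cov}_{\tilde q_s}(c_s,\varphi_s)=\tilde p\Big(\big(\mathbb E_{\tilde p}[c_0\mid\mathcal C_\ell]-\tilde p(c_0)\big)\varphi\Big)+o(1).$$

The main term vanishes for $\ell\ge2$, and $d\xi=\ell\,d\ell/4$. Dominated convergence, applied to the difference of the two sides, then turns (18) into (17). It remains to prove (20).

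### D.3 Mixing within a cluster

Fix a cluster $A\in\mathcal C_\ell$. Choose $\zeta\in(0,\eta/8]$ with $32\zeta^2+(\ell-\eta/2)^2<\ell^2$. Cover $A$ by finitely many open balls of radius $\zeta$ centered in $A$. Let $q^i$ be the law of $Y$ given that $X$ lies in the $i$-th ball. Each ball has positive mass, so $q^i\le Cq_s$. Lemma 2 and (19) give

$$\operatorname{Var}_{q^i}\varphi_s\le CL^2e^{(32\zeta^2-\ell^2)/(8s)}\to0.$$

Call two balls adjacent if they contain points of $A$ within distance $\ell-\eta$ of each other. The resulting graph is connected. Any two points taken from adjacent balls are within $\ell-\eta/2$. By concavity of the minimum and the formula for the overlap of two Gaussians, adjacent balls satisfy

$$\int\min(q^i,q^j)\ge2\,\mathbb P\Big(\mathcal N(0,1)>\frac{\ell-\eta/2}{2\sqrt s}\Big)\ge C^{-1}\sqrt s\,e^{-(\ell-\eta/2)^2/(8s)}.$$

Hence, by the choice of $\zeta$,

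$$\big(q^i(\varphi_s)-q^j(\varphi_s)\big)^2\le\frac{2\operatorname{Var}_{q^i}\varphi_s+2\operatorname{Var}_{q^j}\varphi_s}{\int\min(q^i,q^j)}\to0.$$

By connectedness, there are numbers $a_A\in[0,1]$, depending on $K$, such that

$$\mathbb E\big[|\varphi_s(Y)-a_A|;\,X\in A\big]\to0.\tag{21}$$

### D.4 No exchange between clusters

Let $\psi$ be a smooth cutoff equal to $1$ within distance $\ell/2+\eta/8$ of $A$, and to $0$ beyond distance $\ell/2+\eta/4$. Other clusters are more than $\ell+\eta$ from $A$. So $\psi=\mathbf 1_A$ on $\operatorname{supp}p$, and the derivatives of $\psi$ are supported at distance at least $\ell/2+\eta/8$ from $\operatorname{supp}p$.

For $r\in[t,s]$, we have $(\partial_\tau+\mathcal L)(\psi\varphi_r)=\varphi_r\mathcal L\psi+(K-1)\nabla\psi\cdot\nabla\varphi_r$. Integration by parts gives

$$\tilde q_r\big((\partial_\tau+\mathcal L)(\psi\varphi_r)\big)=\int\varphi_r\Big[\big(1-\tfrac K2\big)\nabla\tilde q_r\cdot\nabla\psi-\tfrac{K-1}2\,\tilde q_r\Delta\psi\Big].$$

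On the support of $\psi$ we have $|\nabla\log\tilde q_r|\le C/r$. The right side is therefore at most

$$CKr^{-d/2-1}e^{-(\ell+\eta/4)^2/(8r)}$$

in absolute value. This is bounded uniformly in $r$ and $K$, because $K\le e^{\ell^2/(8r)}$. Lemma 1 and (16) now give

$$|\tilde q_s(\psi\varphi_s)-\tilde q_t(\psi\varphi)|\le Cs\to0.$$

The first term is $a_A\tilde p(A)+o(1)$, by (16) and (21). The second is $\tilde p(\mathbf 1_A\varphi)+o(1)$, by the choice of $t$. Hence $a_A=\mathbb E_{\tilde p}[\varphi\mid A]+o(1)$. Summing (21) over the clusters proves (20), and with it Theorem 3. ∎
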